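# The Price of Linearity in Online Linear Quadratic Tracking

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a known linear system tracks a bounded reference that is revealed one step at a time, simple linear controllers achieve a dynamic regret proportional to the path length of the reference. We ask how far nonlinear control can reduce the constant of proportionality. For every well-posed problem with $n$ states and optimal closed-loop spectral radius $\rho$, we show that linear time-invariant controllers come within a factor $\mathcal O(\log(2n/(1-\rho)))$ of the best causal policy. We then construct plants with at most $n$ states and $\rho=0$ on which a nonlinear policy beats every linear one, including time-varying ones, by a factor $\Omega(\log n/(\log\log n)^3)$. The worst-case price of linearity is therefore unbounded, and is logarithmic up to doubly logarithmic factors.

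**Index Terms:** Optimal Tracking, Online Control, Lower Bounds.

## I. Introduction

Linear quadratic tracking (LQT) asks a linear system to follow a reference under a quadratic cost. In its online form, each reference point is disclosed only after the preceding input has been applied. Performance is then measured by dynamic regret, the excess cost over a controller that knows the whole reference. For bounded references, Karapetyan et al. [1] prove that their steady state online gradient descent (SS-OGD) algorithm has regret $\mathcal O(1+L)$, where $L$ is the path length of the reference. This order is optimal [2], so what remains to be improved is the coefficient of $L$, a question left open in [1].

In this paper, we determine, up to doubly logarithmic factors, how much of that improvement can lie beyond the reach of linear control. SS-OGD is linear for every step size, and so is the certainty equivalent controller it is compared with in [1]. We first design a linear controller whose coefficient is within a logarithmic factor of the optimum on every well-posed problem. Our main result is a family of plants on which nearly this factor is lost by *every* linear controller. On these plants, the precise timing of the jumps of the reference carries information about its future. A nonlinear policy can use this information, even against an adversarial reference, and a linear policy cannot.

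Earlier optimality results in this line of work favor linear control. When regret is measured against the energy of the disturbance, Sabag et al. [3] prove that nonlinear policies offer no advantage. Goel and Hassibi [4] obtain a linear optimal controller for the sum of *squared* increments. Both measures are quadratic, whereas the class in [1] combines an amplitude bound with a sum of unsquared increments. The lower bound in [2] does not distinguish linear from nonlinear policies. The adaptive method in [5] is analyzed for a different measure, the variation of the target dynamics. Linear methods are known to be suboptimal for estimating [6] and forecasting [7] signals of bounded variation from *noisy* data, but here there is no noise. Nonlinear feedback can also help in $L_1$ optimal control [8]. We know of no earlier separation, or bound on its size, for the problem of [1].

Our proofs borrow Nehari's theorem [9], Bussgang's identity for clipped Gaussian signals [10], heavy path decompositions [11], and the Rademacher–Menshov dyadic splitting [12]. The nested filters of the example are inspired by the time-frequency trees of [13].

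*Notation:* Signals are indexed by $\mathbb Z$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, and the $\ell_2$ norm of a signal. Filters are series in the forward shift $z$, with frequency response at $z=e^{i\omega}$, $|\omega|\le\pi$. We identify $\mathbb C^N$ with $\mathbb R^{2N}$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. A term $\mathcal O(1)$ is bounded independently of the horizon and the reference.

## II. Problem Statement

Consider the known system $x_{t+1}=Ax_t+Bu_t$, with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, a given $x_0$, and the cost
$$\|x_T-r_T\|_P^2+\sum_{t=0}^{T-1}\big(\|x_t-r_t\|_Q^2+\|u_t\|_R^2\big).$$
Here $\|x\|_Q^2=x^\top Qx$, and $P$ is the stabilizing solution of the discrete algebraic Riccati equation. We keep the assumptions of [1].

**Assumption 1 (Bounded reference).** $\|r_t\|\le\bar R$ for all $t$.

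**Assumption 2 (Well-posedness).** $(A,B)$ is stabilizable, $Q\succeq0$, $(Q^{1/2},A)$ is detectable, and $R\succ0$.

Let $\Sigma=R+B^\top PB$, $K=\Sigma^{-1}B^\top PA$ and $F=A-BK$. Let $\rho<1$ be the spectral radius of $F$, and put $\nu=n/(1-\rho)$.

A *policy* chooses $u_t$ as a function of $r_0,\dots,r_t$. This function may depend on $t$ and $T$. State feedback is included, since the state is determined by the same data. The policy is *linear* if all these functions are affine. Its dynamic regret $\mathcal R$ is its cost minus the smallest cost achievable for the same reference. The path length is $L(T)=\sum_{t<T}\|r_{t+1}-r_t\|$.

**Definition II.1 (Regret coefficient).** Let $\kappa$ be the infimum of all $\kappa'\ge0$ for which some policy guarantees
$$\mathcal R\le\kappa'\bar R\,L(T)+\mathcal O(1)$$
for every $T$ and every reference satisfying Assumption 1. Let $\kappa_{\rm lin}$ be the same infimum over linear policies.

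Both numbers are determined by a prediction problem.

**Lemma II.2.** *Let $G=\sum_{k\ge1}G_kz^k$, with $G_k=\Sigma^{-1/2}B^\top(F^\top)^{k-1}Q$. Then $\kappa$ is the infimum of all $\kappa'\ge0$ for which some predictor $v_t=v_t(r_0,\dots,r_t)$ satisfies*
$$\sum_{t=0}^{T-1}\|v_t-(Gr)_t\|^2\le\kappa' L(T)+\mathcal O(1)\tag{1}$$
*for all signals with $\sup_t\|r_t\|\le1$. The same holds for $\kappa_{\rm lin}$ with affine predictors.*

*Proof.* By dynamic programming, the optimal offline input at state $x_t$ is $-Kx_t+\Sigma^{-1}B^\top p_{t+1}$, where $p_T=Pr_T$ and $p_t=Qr_t+F^\top p_{t+1}$. Put $v_t=\Sigma^{1/2}(u_t+Kx_t)$. This change of variables is affine and causal, and so is its inverse. The regret equals the sum of the squared $\Sigma$-norms of the deviations from the optimal input [1, Sec. IV], that is,
$$\mathcal R=\sum_{t<T}\|v_t-\Sigma^{-1/2}B^\top p_{t+1}\|^2 .$$
This is homogeneous of degree two in $(v,r)$, so we may take $\bar R=1$. The difference between $\Sigma^{-1/2}B^\top p_{t+1}$ and $(Gr)_t$ decays geometrically in $T-t$, so its $\ell_2$ norm is $\mathcal O(1)$. Such a change does not affect the infimum, because $(a+b)^2\le(1+\epsilon)a^2+(1+1/\epsilon)b^2$. ∎

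In particular, the coefficients do not depend on $\bar R$ or $x_0$. Unless $\kappa=0$, the constant multiplying $L(T)$ must thus grow linearly with $\bar R$, contrary to a remark in [1, Sec. IV].

We use (1) to define $\kappa(Y)$ and $\kappa_{\rm lin}(Y)$ for any filter $Y$ with finitely many taps. The taps of $z^k$ with $k\le0$ do not affect these numbers. By the last step of the proof, it suffices to verify (1) for signals that vanish outside $[0,T]$. Their total path length is at most $L(T)+2$.

## III. A Multiscale Linear Controller

The following theorem limits what nonlinear control can gain.

**Theorem III.1.** *Under Assumptions 1 and 2,*
$$\kappa\le\kappa_{\rm lin}\lesssim\kappa\log(2\nu).$$
*The bound holds even if $\kappa_{\rm lin}$ is restricted to controllers $u=-Kx+\Sigma^{-1/2}\hat Gr$ with a stable, causal, rational filter $\hat G$.*

We build one predictor for each frequency octave and then combine them. Fix $\kappa'>\kappa$ and a predictor $v$ satisfying (1). For $0<s\le1$, let $\lambda_s=1-(1-s)z^{-1}$. On the unit circle, $|\lambda_s|\ge\max\{s,|1-z|/2\}$.

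**Lemma III.2.** *For every $s\in(0,1]$ there is a stable, causal, rational $\hat G_s$ with $\|G-\hat G_s\|\le\sqrt{5\kappa'/s}\,|\lambda_s|$ on the unit circle.*

*Proof.* Let $\Phi=\sqrt s\,G/\lambda_s$. Nehari's theorem [9] states that the $L_\infty$ distance from $\Phi$ to the stable causal rational filters equals the norm of the map $w\mapsto((\Phi w)_t)_{t<0}$ on signals supported in $t\ge0$. It suffices to bound the square of this norm by $4.5\kappa'$.

Take such a $w$, finitely supported and of unit norm, and put $f=\sqrt s\,\lambda_s^{-1}w$. For independent standard Gaussians $\xi_k$, the process $g_t=\sqrt s\sum_k\xi_kf_{t-k}$ satisfies
$$\mathbb E\|g_t\|^2\le1,\qquad \mathbb E\|g_{t+1}-g_t\|\le2s .$$
In an orthonormal eigenbasis of the covariance of $g_t$, clip each coordinate at plus or minus its standard deviation, and call the result $r_t$. Then $\|r_t\|\le1$ and $\mathbb EL(T)\le2sT$. Gaussian integration by parts gives $\mathbb E[r_t\xi_k]=c_0\sqrt s f_{t-k}$, where $c_0=\Pr(|\xi_0|\le1)>2/3$.

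Since $v_t$ is independent of $\xi_k$ for $k>t$, Bessel's inequality yields
$$\mathbb E\|v_t-(Gr)_t\|^2\ge c_0^2\,s\sum_{k<0}\|(\Phi w)_k\|^2 .$$
Take expectations in (1) and let $T\to\infty$. ∎

Below a certain frequency, certainty equivalence suffices. Let $\tau=2^{j_*}$ be a power of two in $[16\nu^2,32\nu^2]$.

**Lemma III.3.** *On the unit circle, $\|G-G(1)\|\le2\sqrt{\tau\kappa'}\,|1-z|$.*

*Proof.* We have $G-G(1)=(z-1)\sum_{k\ge0}H_kz^k$, where
$$H_k=\sum_{l>k}G_l=\Sigma^{-1/2}B^\top(F^\top)^k(I-F^\top)^{-1}Q .$$
For a unit vector $e$, let $r=\pm e$ with independent fair signs on blocks of length $N$. The expected path length per block is $1$. The sign of the next block alone causes an expected squared error of $\sum_{k<N}\|(H_k-H_{k+N})e\|^2$ per block. Letting $T\to\infty$ and then $N\to\infty$ gives $\sum_k\|H_ke\|^2\le\kappa'$. The same bound follows for complex unit vectors.

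The map $F^\top$ is a contraction for the seminorm $(\sum_k\|\Sigma^{-1/2}B^\top(F^\top)^ky\|^2)^{1/2}$. Pass to the quotient by its null space and take a Schur form. The diagonal part has norm at most $\rho$, and the strictly triangular part has norm at most $2$. Products containing $n$ strictly triangular factors vanish. The $\tau$-th power therefore has norm at most
$$(2\tau)^n\rho^{\tau-n}\le\exp\big(n(1+\ln(2\tau)-\tau/\nu)\big)\le\tfrac12 .$$
Hence $\sum_{k\ge l\tau}\|H_ke\|^2\le4^{-l}\kappa'$. Cauchy–Schwarz on blocks of length $\tau$ gives $\sum_k\|H_ke\|\le2\sqrt{\tau\kappa'}$. ∎

*Proof of Theorem III.1.* Let $s_j=2^{-j}$ and $\pi_j=s_j/\lambda_{s_j}$, so that $\pi_0=1$. Define
$$\hat G=\sum_{j<j_*}(\pi_j-\pi_{j+1})\hat G_{s_j}+\pi_{j_*}G(1).$$
Note that $\pi_j-\pi_{j+1}=s_{j+1}(1-z^{-1})/(\lambda_{s_j}\lambda_{s_{j+1}})$. With $\delta=|1-e^{i\omega}|$, the two lemmas give
$$\|G-\hat G\|^2\lesssim\kappa'\delta^2\Big(\sum_{j\le j_*}\frac{\sqrt{s_j}}{s_j+\delta}\Big)^2\lesssim\frac{\kappa'\delta^2}{\delta+1/\tau}\lesssim\kappa'\sum_{j\le j_*}2^{-j}|1-e^{i2^j\omega}|^2 .$$
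For the last step, keep only the largest $j\le j_*$ with $2^j|\omega|\le\pi$.

A signal bounded by $1$ and vanishing outside $[0,T]$ satisfies $\|(1-z^{2^j})r\|^2\le2^{j+1}(L(T)+2)$. By Parseval's identity,
$$\|(G-\hat G)r\|^2\lesssim\kappa'(j_*+1)(L(T)+2).$$
Finally, $j_*+1\lesssim\log(2\nu)$, and $\kappa'>\kappa$ was arbitrary. ∎

## IV. The Separating Example

The next theorem is our main result.

**Theorem IV.1.** *For every sufficiently large $n$ there is a controllable plant with at most $n$ states, $Q\succ0$, $R=I$ and $\rho=0$, for which $\kappa>0$ and*
$$\kappa_{\rm lin}\gtrsim\frac{\log n}{(\log\log n)^3}\,\kappa .$$

We construct a filter $Y$ here. It is analyzed and realized as a plant in Section V.

The idea is as follows. A jump costs one unit of path length but is visible at every time resolution, so it can drive $J$ outputs at once. Output $j$ asks for a pulse train to be extrapolated, which requires knowing a phase advance. That phase is encoded in the relative timing of the jumps, at a resolution too fine for the frequency band of output $j$. A linear predictor cannot exploit this dependence between bands, and pays at every output. A nonlinear predictor can read the timing. The reference may announce a false phase, but every later output filters out the false part, so each unit of energy can mislead the predictor only about once.

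### A. Scales and Delays

Let $J$ be a large integer, and let $q$ be a power of two in $[J^{12},2J^{12}]$. Put
$$p=q^3,\quad N=p^J,\quad \zeta=e^{2\pi i/J},\quad \ell_j=q^{2(J-j)}\quad(0\le j\le J),$$
$$w_j=q\ell_j=\ell_{j-1}/q,\qquad D_j=8N\ell_0J^{j-1}\quad(1\le j\le J).$$
Define
$$\chi_j=\ell_j^{-1/2}\sum_{k=0}^{\ell_j-1}z^{-k},\qquad \psi_j(\omega)=\Big|\frac1{w_j}\sum_{k=0}^{w_j-1}e^{ik\omega}\Big|^2 .$$
Below, $b\in\{0,\dots,J-1\}$ is a *label* and $c\in\{1,\dots,p\}$ is a *channel*.

**Lemma IV.2.** *For $J$ large and $1\le j\le J$, there are delays $s_j(b,c)\in\{0,\dots,w_j-1\}$ with the following property. For all $b\ne b'$, the differences $\sigma_c=s_j(b,c)-s_j(b',c)$ satisfy*
$$\Big|\frac1p\sum_ce^{i\omega\sigma_c}\Big|\le\psi_j(\omega)+\frac1q\quad\text{for all }\omega,\tag{2}$$
$$\#\{c:|\sigma_c-k|<2\ell_j\}\le5p/q\quad\text{for all }k\in\mathbb Z.\tag{3}$$

The proof is given in Appendix I.

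### B. The Filter

For a signal $x$ with $p$ complex channels, let
$$Sx=p^{-1/2}\sum_cx_c,\qquad V_{j,b}\,x=p^{-1/2}\sum_cz^{-s_j(b,c)}x_c .$$
The scalar filters $E^\pm_{j,b}=(1\pm\zeta^bz^{-D_j})/2$ satisfy $|E^+_{j,b}|^2+|E^-_{j,b}|^2=1$ on the unit circle. *Stage* $j$ is the causal filter $W_j$, with $p$ inputs and $J$ outputs, defined together with its nonnegative counterpart $\bar W_j$ by
$$(W_jx)_b=E^+_{j,b}V_{j,b}\,x,\qquad(\bar W_jx)_b=E^+_{j,0}V_{j,b}\,x .$$

The reference takes values in $\mathbb C^N$, with coordinates indexed by $\mathbf c=(c_1,\dots,c_J)$. Let $W_{u,j}=W_{u+1}\otimes\dots\otimes W_j$ act on the indices $c_{u+1},\dots,c_j$ and leave the others unchanged. Thus $W_{u,u}$ is the identity. Define $\bar W_{u,j}$ likewise. Let $S_{>j}$ apply $S$ to each of the indices $c_{j+1},\dots,c_J$; it has norm one.

Finally, let $\Pi$ delay coordinate $\mathbf c$ by $\beta(\mathbf c)$ steps, where $\beta$ is a bijection onto $\{0,4\ell_0,\dots,4(N-1)\ell_0\}$. The filter $Y$ stacks the outputs
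$$Y_j=z^{D_{j+1}-2\ell_0}\,(1-z^{-\ell_j})\,\chi_j\,W_{0,j}\,S_{>j}\,\Pi\,(1-z^{-1}),\qquad 0\le j<J.\tag{4}$$

## V. Regret Analysis

We bound $\kappa_{\rm lin}(Y)$ from below and $\kappa(Y)$ from above, and then prove Theorem IV.1.

### A. Linear Policies

**Lemma V.1.** $\kappa_{\rm lin}(Y)\gtrsim J$.

*Proof.* Let an affine predictor satisfy (1) for $Y$ with coefficient $\kappa'$. For a zero-mean stationary process $f$, let $\mathcal E(f)$ be the expected left-hand side of (1) for the linear part of the predictor. Dropping the constant part cannot increase this error.

**The test reference.** Draw independent uniform labels $b_1,\dots,b_J$ and independent uniform phases $\theta_a$, $a\in\mathbb Z$. Write an integer as $k=aJ^J+\sum_{l=1}^Jk_lJ^{l-1}$ with $0\le k_l<J$, and put
$$\alpha_k=e^{i\theta_a}\zeta^{b_1k_1+\dots+b_Jk_J}.$$
For $0\le j\le J$, coordinate $\mathbf c$ of the process $f^j$ has one pulse for every $k$. The pulse has value $\alpha_k$, lasts $\ell_0$ steps, and starts at time
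$$kD_1-\beta(\mathbf c)-\sum_{l\le j}s_l(b_l,c_l).$$
Translate all these processes by a common independent shift, uniform on $\{0,\dots,J^JD_1-1\}$. This makes them stationary. Put $f=f^J$.

Since $\sum_lw_l<\ell_0$, no two pulses of $f$ overlap. Hence $\|f_t\|\le1$, and its path length is at most $\gamma T+\mathcal O(1)$, where $\gamma=2N/D_1$. Therefore
$$\mathcal E(f)\le\kappa'\gamma T+\mathcal O(1).\tag{5}$$

**Separating the bands.** Let $\Gamma_j=\ell_j^{-1/2}(1-z^{-\ell_j})\chi_j$. On the unit circle,
$$|\Gamma_j|\le\min\{\ell_j|\omega|,\ 2\pi/(\ell_j|\omega|)\},$$
so $\sum_j|\Gamma_j|^2\lesssim1$. The error at each time is a linear function of finitely many samples. Its second moment is thus the integral of a nonnegative form against the spectral measure of the process. Filtering by $\Gamma_j$ multiplies that measure by $|\Gamma_j|^2$. Hence, also for time-varying predictors,
$$\sum_{j<J}\mathcal E(\Gamma_jf)\lesssim\mathcal E(f).\tag{6}$$

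**Fine delays are negligible in band $j$.** Corresponding pulses of $f$ and $f^j$ are displaced by at most $2w_{j+1}$, so their difference has $\ell_1$ norm at most $4\ell_j/q$. The taps of $\Gamma_j$ have magnitude $1/\ell_j$ and total variation $4/\ell_j$. After filtering, each difference therefore has amplitude at most $4/q$ and path length at most $16/q$.

Before the shift, it is supported in $kD_1-\beta(\mathbf c)+(-\ell_0,3\ell_0)$, and these intervals are disjoint. Thus $(q/8)\Gamma_j(f-f^j)$ obeys the same amplitude and path length bounds as $f$, and
$$\mathcal E(\Gamma_j(f-f^j))\le64\kappa'\gamma T/q^2+\mathcal O(1).\tag{7}$$

**Band $j$ is not linearly predictable.** Condition on $b_1,\dots,b_j$ and on the shift, and measure time from the shift. Consider the entry $(b_1,\dots,b_j)$ of $W_{0,j}S_{>j}\Pi f^j$. All delays are compensated in this entry, so it consists of pulses starting at the times $kD_1$.

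Call $k$ *good* if $k_1,\dots,k_j$ are nonzero. A fraction $(1-1/J)^j\ge1/4$ of all $k$ is good. If $k_l\neq0$, then $\zeta^{b_l}\alpha_{k-J^{l-1}}=\alpha_k$. The pulse at a good $k$ therefore has value $\sqrt N\alpha_k$. For such $k$ and $0\le h<\ell_j$, the same entry of $Y_j\Gamma_jf^j$ equals
$$\sqrt{N/\ell_j}\ \frac{h+1}{\ell_j}\,\alpha_k\quad\text{at time}\quad t=(k-J^j)D_1+2\ell_0+h.\tag{8}$$

All input pulses with index $k'$ start after $(k'-\frac12)D_1$. By time $t$, the predictor has thus seen only linear functions of the $\alpha_{k'}$ with $k'\le k-J^j$. Such a $k'$ differs from $k$ in $a$ or in a digit beyond the $j$-th. Conditionally, this gives $\mathbb E[\alpha_k\overline{\alpha_{k'}}]=0$. The uniform phases also give $\mathbb E[\alpha_k\alpha_{k'}]=0$.

So (8) is orthogonal to every real-linear prediction. Its squared magnitudes sum over $h$ to at least $N/3$. Averaging over the shift yields
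$$\mathcal E(\Gamma_jf^j)\ge\frac{NT}{12D_1}=\frac{\gamma T}{24}.\tag{9}$$

Finally, $\mathcal E(\Gamma_jf)\ge\frac12\mathcal E(\Gamma_jf^j)-\mathcal E(\Gamma_j(f-f^j))$. Combining (5), (6), (7) and (9), and letting $T\to\infty$, gives
$$J\Big(\frac1{48}-\frac{64\kappa'}{q^2}\Big)\lesssim\kappa'.$$
Since $q\ge J$, this implies $\kappa'\gtrsim J$. ∎

The proof uses the guarantee (1) only at the path length budget $\gamma T+\mathcal O(1)$. Tuning a linear policy to that budget therefore does not help.

### B. A Nonlinear Policy

We need three auxiliary results. Call a signal *$u$-sparse* if each coordinate has at most one nonzero sample in each interval $[k\ell_u,(k+1)\ell_u)$. The delay $\Pi$ preserves this property.

**Lemma V.2 (Gains).** *Let $0\le u\le j<J$.*

*(a) $\|(1-z^{-\ell_j})W_{0,u}\,x\|\lesssim\|x\|$ for every $x$.*

*(b) $\|\chi_j\bar W_{u,j}\,x\|\lesssim\|x\|$ for every $u$-sparse $x$.*

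*Proof.* At each frequency, the rows $V_{l,b}$ are unit vectors whose inner products are bounded by (2). The squared gains of $W_l$ and $\bar W_l$ are thus at most $(1+J/q)(1+J\psi_l)$. Expanding the product and using $\psi_l\le1$, the squared gains of $W_{u,j}$ and $\bar W_{u,j}$ are at most
$$e\Big(1+\sum_{l=u+1}^j(2J)^{j-l+1}\psi_l\Big).\tag{10}$$
Also, $\ell_j/w_l\le q^{-(j-l+1)}$ for $l\le j$, and $2J/q\le1/2$.

For (a), apply (10) to $W_{0,u}$, use $|1-z^{-\ell_j}|^2\psi_l\le4(\ell_j/w_l)^2$, and sum the geometric series.

For (b), a window of length at most $\ell_u$ contains at most two nonzero samples of each coordinate. Hence $\|\chi_jx\|^2\le2\|x\|^2$. Likewise, for $l>u$, the moving average of $x$ over $w_l$ steps has squared norm at most $2\|x\|^2/w_l$. Since $|\chi_j|^2\le\ell_j$, term $l$ in (10) contributes at most $2e(2J)^{j-l+1}(\ell_j/w_l)\|x\|^2$. These terms also sum geometrically. ∎

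The next lemma approximates the increments of any bounded reference by a few sparse signals at each resolution. It is proved in Appendix II.

**Lemma V.3 (Jump decomposition).** *Let $r$ be finitely supported with $\|r_t\|\le1$, and put $d=(1-z^{-1})r$ and $L=\sum_t\|d_t\|$. There are fixed sets $\mathcal U_j\subseteq\{0,\dots,j\}$ with $|\mathcal U_j|\lesssim\log J$, and finitely supported $u$-sparse signals $g_u$, such that*
$$\sum_{u<J}\|g_u\|^2\lesssim L\log J,\qquad\sum_{j<J}\Big\|\chi_j\Big(d-\sum_{u\in\mathcal U_j}g_u\Big)\Big\|^2\lesssim L .$$
*The sample $g_u(t)$ is determined by $r$ up to time $t+\ell_0$.*

The last lemma reads the phase from the timing. It charges the resulting error to the energy removed by the next stage. The proof is in Appendix III.

**Lemma V.4 (One stage).** *Let $0\le j<J$. Let $x,\bar x$ be finitely supported signals with $p$ channels and $|x|\le\bar x$ entrywise. There are labels $b(c,t)$, determined by $\bar x$ up to time $t+\ell_j$, such that $\hat x_c(t)=\zeta^{b(c,t)}x_c(t)$ satisfies*
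$$\begin{aligned}\tfrac14\|\chi_jS(z^{D_{j+1}}x-\hat x)\|^2\le{}&\|\chi_jSx\|^2-\|\chi_{j+1}W_{j+1}x\|^2\\&+3\big(\|\chi_jS\bar x\|^2-\|\chi_{j+1}\bar W_{j+1}\bar x\|^2\big)+\frac CJ\|\chi_j\bar x\|^2,\end{aligned}$$
*where $C$ is an absolute constant.*

**Lemma V.5.** $\kappa(Y)\lesssim\log^2J$.

*Proof.* Let $r$ be bounded by $1$ and vanish outside $[0,T]$, and apply Lemma V.3. For $u\le j<J$, define
$$x^{u,j}=W_{u,j}S_{>j+1}\Pi g_u,\qquad\bar x^{u,j}=\bar W_{u,j}S_{>j+1}\Pi|g_u|,$$
where the absolute value is entrywise. Then $|x^{u,j}|\le\bar x^{u,j}$. Regard $c_{j+1}$ as the channel, and apply Lemma V.4 separately for each value of the other indices. This gives $\hat x^{u,j}$. The predictor for output $j$ is
$$v^j=z^{-2\ell_0}(1-z^{-\ell_j})\sum_{u\in\mathcal U_j}W_{0,u}\,\chi_jS\hat x^{u,j}.$$
It is causal, because Lemmas V.3 and V.4 each look ahead at most $\ell_0$ steps.

Put $\varepsilon^{u,j}=\chi_jS(z^{D_{j+1}}x^{u,j}-\hat x^{u,j})$. For $j<J-1$ we have $W_{j+1}x^{u,j}=Sx^{u,j+1}$, and the same identity holds with bars. The bounds of Lemma V.4 therefore telescope in $j$. Lemma V.2(b) gives $\|\chi_j\bar x^{u,j}\|\lesssim\|g_u\|$, which controls both the initial terms and the at most $J$ remainders. Thus
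$$\sum_{j=u}^{J-1}\|\varepsilon^{u,j}\|^2\lesssim\|g_u\|^2.\tag{11}$$

Let $e^j=\chi_j(d-\sum_{u\in\mathcal U_j}g_u)$. By (4),
$$Y_jr-v^j=z^{-2\ell_0}(1-z^{-\ell_j})\Big(z^{D_{j+1}}W_{0,j}S_{>j}\Pi e^j+\sum_{u\in\mathcal U_j}W_{0,u}\varepsilon^{u,j}\Big).$$
Lemma V.2(a), Cauchy–Schwarz, (11) and Lemma V.3 now give
$$\sum_j\|Y_jr-v^j\|^2\lesssim\sum_j\|e^j\|^2+\log J\sum_u\|g_u\|^2\lesssim(L(T)+2)\log^2J.\qquad∎$$

### C. Proof of Theorem IV.1

Let $m=2N$ and $M=D_J$. Let $(A_0,B_0)$ be the shift register that stores the last $M$ inputs, each in $\mathbb R^m$. With identity weights, the Riccati solution is $P_0=\operatorname{diag}(M,M-1,\dots,1)\otimes I_m$. Since $B_0^\top P_0A_0=0$, the optimal gain is zero and the closed loop is nilpotent.

For an invertible $Z\in\mathbb R^{mM\times mM}$, take
$$A=Z^{-1}A_0Z,\qquad B=Z^{-1}B_0,\qquad Q=Z^\top Z,\qquad R=I .$$
This plant is controllable and has $\rho=0$. For $k\le M$, its tap $G_k$ is $(M+1)^{-1/2}$ times the $k$-th block row of $Z$. Its later taps vanish.

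The filter $Y$ has $m$ real inputs and at most $m$ real outputs, and it looks ahead at most $M$ steps. Stack its taps of $z,\dots,z^M$, and pad with zero rows and columns to obtain a square matrix $Z_0$ of size $mM$. Padding changes neither coefficient, since the predictor can ignore the extra coordinates and the reference can leave them at zero.

Take $Z=Z_0+\epsilon I$, which is invertible for all small $\epsilon>0$. This adds a filter $\epsilon Y'$ with finitely many taps. Predicting its output by $\epsilon Y'(1)r_t$ has a coefficient of order $\epsilon^2$. By the triangle inequality, both coefficients of the perturbed filter converge to those of $Y$ as $\epsilon\to0$. The factor $(M+1)^{-1/2}$ scales them equally.

For small $\epsilon$, Lemmas V.1 and V.5 therefore give $\kappa_{\rm lin}>0$ and
$$\kappa_{\rm lin}\gtrsim\frac{J}{\log^2J}\,\kappa .$$
Theorem III.1 then shows $\kappa>0$. The number of states is $mM\le q^{9J}$, whose logarithm is $\lesssim J\log J$. Choosing $J$ as a small multiple of $\log n/\log\log n$, rounded down, completes the proof. ∎

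## VI. Conclusion

For bounded references, the optimal path length coefficient in online LQT can be out of reach of every linear controller. Over well-posed problems with $n/(1-\rho)\le\nu$, the largest ratio $\kappa_{\rm lin}/\kappa$ lies, for large $\nu$, between constant multiples of $\log\nu/(\log\log\nu)^3$ and $\log\nu$. The doubly logarithmic gap remains open. The separating plants are very large, and it also remains open how much nonlinear control can gain on plants of small order.

## Appendix I: Proof of Lemma IV.2

Choose all delays independently and uniformly, and fix $j$ and $b\ne b'$. The $\sigma_c$ are independent, with $\mathbb Ee^{i\omega\sigma_c}=\psi_j(\omega)$ and $\Pr(|\sigma_c-k|<2\ell_j)\le4/q$.

The empirical mean in (2) and its expectation are both $w_j$-Lipschitz in $\omega$. It thus suffices to bound their difference by $1/(2q)$ on a grid of $\lesssim qw_j$ frequencies. For (3), only $\lesssim w_j$ integers $k$ matter. By Hoeffding's inequality, each of these conditions fails with probability at most $4\exp(-p/(32q^2))=4e^{-q/32}$.

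In total there are $\lesssim J^3q^{2J}$ conditions. Since $q\ge J^{12}$, a union bound proves the claim for large $J$. ∎

## Appendix II: Proof of Lemma V.3

For a dyadic interval $I$ of integers, put $d(I)=\sum_{t\in I}d_t$ and $\mu(I)=\sum_{t\in I}\|d_t\|$. Then $\|d(I)\|\le\min\{\mu(I),2\}$. Let $t(I)$ be the point reached by repeatedly passing to the half with larger $\mu$, with ties going left.

For a power of two $\ell$, let $a[\ell]$ be the signal that equals $d(I)$ at $t(I)$ for each dyadic $I$ of length $\ell$, and vanishes elsewhere. Thus $a[1]=d$. Put $h(y)=y/(1+y)$ and $\Psi[\ell]=\sum_{|I|=\ell}h(\mu(I))\in[0,L]$. We claim that
$$\|a[\ell']-a[\ell]\|^2\le100(\Psi[\ell']-\Psi[\ell])\qquad(\ell'<\ell).\tag{12}$$

Fix $I$ of length $\ell$ and mass $\mu$. Let its dyadic subintervals $I_k$ of length $\ell'$ have masses $\mu_k$, and let $I_*$ contain $t(I)$. Then $t(I_*)=t(I)$, and $\mu_k\le\mu/2$ for $k\ne*$.

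On $I$, the nonzero samples of $a[\ell']-a[\ell]$ are among $d(I_k)$, $k\ne*$, and $d(I_*)-d(I)$. The function $h$ is increasing and subadditive, and $\min\{y,4\}\le5h(y)$. The squared norm on $I$ is therefore at most
$$25\Big(\sum_{k\ne*}h(\mu_k)^2+h(\mu-\mu_*)^2\Big)\le50\,h(\mu)\sum_{k\ne*}h(\mu_k).$$
On the other hand,
$$\sum_kh(\mu_k)-h(\mu)=\sum_kh(\mu_k)\frac{\mu-\mu_k}{1+\mu}\ge\frac{h(\mu)}2\sum_{k\ne*}h(\mu_k).$$
Summing over $I$ proves (12).

For $u\ge1$, let $u^-$ be $u$ with its lowest nonzero binary digit set to zero. Define
$$g_0=a[\ell_0],\qquad g_u=a[\ell_u]-a[\ell_{u^-}],\qquad\mathcal U_j=\{j,j^-,j^{--},\dots,0\}.$$
Then $g_u$ is $u$-sparse, has the stated dependence on $r$, and satisfies $\sum_{u\in\mathcal U_j}g_u=a[\ell_j]$. Also, $\|g_0\|^2\le2L$. Among all $u$ with the same lowest nonzero binary digit, the intervals $(u^-,u]$ are disjoint. By (12), their $\|g_u\|^2$ sum to at most $100L$. This proves the first bound.

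For the second, put $\eta_\ell=a[\ell/2]-a[\ell]$. By (12), $\sum_\ell\|\eta_\ell\|^2\le100L$. On each dyadic interval of length $\ell$, the signal $\eta_\ell$ consists of two opposite samples. Its running sum thus has norm at most $\sqrt\ell\,\|\eta_\ell\|$. The signal $\chi_j\eta_\ell$ is $\ell_j^{-1/2}(1-z^{-\ell_j})$ applied to this running sum, so
$$\|\chi_j(d-a[\ell_j])\|\le2\sum_{2\le\ell\le\ell_j}\sqrt{\ell/\ell_j}\,\|\eta_\ell\|,$$
where $\ell$ runs over powers of two. The right-hand side is a convolution with a geometric sequence in the variable $\log_2\ell$. Young's inequality gives the second bound. ∎

## Appendix III: Proof of Lemma V.4

Write $\ell=\ell_j$, $\chi=\chi_j$, $\ell'=\ell_{j+1}$ and $\chi'=\chi_{j+1}$. Drop the stage index $j+1$ from all other symbols. Let $\bar E=E_0^+$ and $U=\|\chi\bar x\|^2$. The symbol $\approx$ denotes equality up to an error $\lesssim U/J$. The quadratic form $\|\chi\,\cdot\,\|^2$ has kernel $\Lambda_\ell(t-t')$, where $\Lambda_\ell(t)=\max\{1-|t|/\ell,0\}$.

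**The labels.** Let $\phi_b=\Lambda_{\ell'}*V_b\bar x$. Label $(c,t)$ by the smallest $b$ that maximizes $\phi_b(t+s(b,c))$. This uses $\bar x$ only at times within $w+\ell'\le\ell$ of $t$. Let $x^b$ and $\bar x^b$ be the restrictions of $x$ and $\bar x$ to the samples labeled $b$.

**Different labels hardly interact.** For $b\ne b'$, nonnegativity and the labeling rule give
$$\begin{aligned}\|\chi'V_b\bar x^{b'}\|^2&\le\langle V_b\bar x^{b'},\phi_b\rangle\\&\le p^{-1/2}\sum_{c,t}\bar x_c(t)\sqrt{\phi_b(t+s(b,c))\,\phi_{b'}(t+s(b',c))}.\end{aligned}\tag{13}$$
Partition time into intervals $I$ of length $\ell$. Let $\bar x^I$ be the restriction of $\bar x$ to $I$ and its two neighbors, and put $\mu^I_c=\sum_t\bar x^I_c(t)$. For $t\in I$, the product under the square root is at most
$$\Xi_c=\sum_{t_1,t_2:\ |t_1-t_2-\sigma_c|<2\ell'}(V_b\bar x^I)(t_1)\,(V_{b'}\bar x^I)(t_2).$$
Each of the two signals in this sum has total mass $p^{-1/2}\sum_c\mu_c^I\le\|\mu^I\|$. By (3), $\sum_c\Xi_c\le5p\|\mu^I\|^2/q$. By Cauchy–Schwarz, $I$ contributes at most $\sqrt{5/q}\,\|\mu^I\|^2$ to (13).

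Since $\Lambda_\ell(t-t')\ge1/2$ when $t$ and $t'$ lie in the same half of an interval, $\sum_I\|\mu^I\|^2\lesssim U$. Summing norms over $b'\ne b$ gives
$$\|\chi'V_b(\bar x-\bar x^b)\|\lesssim Jq^{-1/4}\sqrt U\le J^{-2}\sqrt U .$$
Moreover, $\|\chi'V_b\bar x\|^2\le\|\chi'\bar x\|^2\le U$, because $\Lambda_{\ell'}\le\Lambda_\ell$. Entrywise domination gives the same two bounds for $x$. The filters $E_b^+$ are contractions, so summing over the $J$ labels yields
$$\|\chi'Wx\|^2\approx\sum_b\|\chi'V_bE_b^+x^b\|^2,\qquad\|\chi'\bar W\bar x\|^2\approx\sum_b\|\chi'V_b\bar E\bar x^b\|^2.\tag{14}$$

**Refining the resolution.** Consider the quadratic form
$$\mathcal Q_b(y)=(1+4/q)\|\chi Sy\|^2-\|\chi'V_by\|^2 .$$
Its entry at $(c,t),(c',t')$ is
$$p^{-1}\big[(1+4/q)\Lambda_\ell(t-t')-\Lambda_{\ell'}(t-t'+s(b,c)-s(b,c'))\big].$$
If the second term is nonzero, then $|t-t'|\le2\ell/q$, and the first term is at least $1$. All entries are thus nonnegative. Since $|E_b^+x^b|\le\bar E\bar x^b$,
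$$-\sum_b\mathcal Q_b(E_b^+x^b)\le X_1,\qquad X_1:=\sum_b\mathcal Q_b(\bar E\bar x^b)\ge0.\tag{15}$$

**The energy balance.** Put $y_b=\chi Sx^b$ and $\bar y_b=\chi S\bar x^b$. Then $|y_b|\le\bar y_b$ and $\sum_b\|\bar y_b\|^2\le\|\chi S\bar x\|^2\le U$. Define
$$X_2=\sum_{b\ne b'}\langle\bar E\bar y_b,\bar E\bar y_{b'}\rangle\ \ge\ \frac12\sum_{b\ne b'}\langle\bar y_b,\bar y_{b'}\rangle .$$
We have $z^Dx-\hat x=2z^D\sum_bE_b^-x^b$, so the left-hand side in the lemma is $\|\sum_bE_b^-y_b\|^2$. Bounding cross terms by their nonnegative counterparts gives
$$\begin{aligned}\Big\|\sum_bE_b^-y_b\Big\|^2&\le\sum_b\|y_b\|^2-\sum_b\|E_b^+y_b\|^2+X_2\\&\le\|\chi Sx\|^2-\sum_b\|E_b^+y_b\|^2+3X_2 .\end{aligned}$$
By (14) and (15), this is at most
$$\|\chi Sx\|^2-\|\chi'Wx\|^2+X_1+3X_2,$$
up to an error $\lesssim U/J$. Finally, (14) gives
$$X_1+X_2\approx\|\bar E\chi S\bar x\|^2-\|\chi'\bar W\bar x\|^2\le\|\chi S\bar x\|^2-\|\chi'\bar W\bar x\|^2 .$$
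Since $X_1+3X_2\le3(X_1+X_2)$, the lemma follows. ∎
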